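# Query Complexity of Ascending Auctions with Multiple Differentiated Items

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many queries about demand sets an ascending auction needs to reach a Walrasian equilibrium. There are $m$ bidders with integer-valued strong gross substitutes valuations and $n$ item types with at most $U$ units each. The $L_\infty$ distance from the initial price vector to the least equilibrium above it is $\mu$. The best known price update uses $O(mn^3)$ exchange queries. We give a Las Vegas algorithm that computes the same update with $O((m+n)n^2\log^5 n\,\log(mnU))$ expected queries and polynomial additional computation. We also give a deterministic ascending auction with $\mu mn^2+O(mn^4\log(2mU))$ queries in total, at the cost of a logarithmic factor in the number of iterations. Finally, for $m,n\ge2$ and $U\ge 2m-1$, every ascending auction that posts integral prices and queries only the current demand sets needs $\Omega(\mu mn^2)$ queries in the worst case. In this setting, the first bound is optimal up to logarithmic factors when $m\ge n$, and the second is optimal up to a constant factor when $\mu\ge n^2\log(2mU)$.

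## 1 Introduction

The cost of an iterative auction depends on the number of price updates and on the work needed to find each of them. Murota, Shioura, and Yang [14] determined the first quantity exactly for the ascending auction of Ausubel [2], and gave an upper bound on the second. This paper improves that bound and its later refinement, and proves a lower bound for the whole auction.

**Auction Model and Lyapunov Function** Let $N=\{1,\dots,n\}$, with $n\ge2$, be the set of items and $M=\{1,\dots,m\}$ the set of bidders. The supply is $u\in\mathbb Z^n$, where $1\le u(i)\le U$. Bidder $j$ has a nondecreasing valuation $f_j:[\mathbf 0,u]_{\mathbb Z}\to\mathbb Z_+$. Throughout, each $f_j$ is M$^\natural$-concave, that is, it satisfies the strong gross substitutes condition.

For a price vector $p$, let $V_j(p)$ be the maximum of $f_j(x)-p^\top x$, and let the *demand set* $D_j(p)$ be the set of maximizers. We call $p$ an *equilibrium price vector* if $u=\sum_j x_j$ for some $x_j\in D_j(p)$. These vectors are the minimizers of the *Lyapunov function* [2]
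$$L(p)=\sum_{j\in M}V_j(p)+u^\top p .$$
We assume that the initial vector $p^\circ\in\mathbb Z^n_+$ lies below some integral equilibrium price vector. Since $L$ is submodular, there is a least such vector $p^*$. Put $\mu=\|p^*-p^\circ\|_\infty$.

**Ascending Auctions and Queries** An *ascending auction* posts a nondecreasing sequence of integral price vectors starting at $p^\circ$, and must stop at an equilibrium price vector. At a posted vector $p$, each bidder names one demanded bundle. The auctioneer may then ask two kinds of queries about $D_j(p)$.

- A *membership query* asks whether $x\in D_j(p)$.
- An *exchange query*, for $x\in D_j(p)$ and distinct $i,k\in N\cup\{0\}$, returns
$$c_j(x;i,k)=\max\{\alpha\in\mathbb Z_+\mid x-\alpha\chi_i+\alpha\chi_k\in D_j(p)\}.$$

Here $\chi_X$ is the characteristic vector of $X\subseteq N$, $\chi_i=\chi_{\{i\}}$, and $\chi_0=\mathbf 0$. Binary search simulates an exchange query by $O(\log(2U))$ membership queries. All our upper bounds therefore hold in the membership model of [14] with this extra factor.

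**Known Bounds** The algorithm Ascend of [14] repeatedly adds to $p$ a vector $\chi_X$ minimizing $L(p+\chi_X)$. It terminates in exactly $\mu+1$ iterations [14, Theorem 1.2]. With unit-cost membership queries, each iteration takes $O(mn^4\log U\log(mnU))$ time [14, Theorem 1.3].

Eickhoff, Neuwohner, Peis, Rieken, Vargas Koch, and Végh [8] reduced the cost of an iteration to $O(mn^3)$ exchange queries by a push-relabel method. For $U=1$ they obtained $O(mn^2+n^3)$. To our knowledge these are the best published bounds. Murota and Shioura [13] recently enlarged the family of sets whose prices may safely be raised, without aiming at a faster algorithm. The algorithms of Paes Leme and Wong [16] use different oracles and are not ascending auctions.

**Our Contribution** We prove three results:

(i) a price update with fewer queries,

(ii) an ascending auction with a smaller amortized cost,

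(iii) a lower bound for both problems.

The first result extends the single-unit bound of [8] to arbitrary supplies, up to logarithmic factors. Arithmetic operations and uniform random numbers have unit cost.

**Theorem 1.1.** *Let $p\in\mathbb Z^n_+$, and let one bundle in each $D_j(p)$ be given. There is a randomized algorithm that always outputs the minimal set $X$ minimizing $L(p+\chi_X)$, and makes*
$$O\big((m+n)\,n^2\log^5 n\,\log(mnU)\big)$$
*exchange queries in expectation. Besides constant work per query, its expected time is polynomial in $n$ and $\log(2mU)$. The same holds for $L(p-\chi_X)$.*

Apart from logarithms, this saves a factor $\min\{m,n\}$ in queries over [8], and Ascend still takes exactly $\mu+1$ iterations. The additional polynomial has high degree, so the running time improves only when $m$ is large or queries are expensive. For constant $m$ the theorem gives no gain. The second result gives a gain for every $m$, provided that the auction is long.

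**Theorem 1.2.** *There is a deterministic ascending auction that reaches $p^*$ after at most $\mu(1+\log_2(mU))$ increments by 0-1 vectors, and makes at most*
$$mn\,\|p^*-p^\circ\|_1+O\big(mn^4\log(2mU)\big)$$
*exchange queries. With unit-cost queries, its running time is of the same order.*

The first term is at most $\mu mn^2$, whereas [14] and [8] together give $O((\mu+1)mn^3)$.

**Theorem 1.3.** *Let $m,n\ge2$ and $\mu\ge1$. Consider an ascending auction that succeeds with probability at least $2/3$ on every market with $m$ bidders, $n$ items, and $U=2m-1$. On some such market with $\|p^*-p^\circ\|_\infty=\mu$, it makes at least*
$$\tfrac13\,\mu\,(m-1)\lfloor n^2/4\rfloor$$
*membership and exchange queries in expectation. Likewise, minimizing $L(p+\chi_X)$ with probability at least $2/3$ by queries at $p$ requires $\frac13(m-1)\lfloor n^2/4\rfloor$ expected queries in the worst case.*

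Thus, for $U\ge2m-1$, the worst-case number of exchange queries is $\mu mn^2$ up to logarithmic factors if $m\ge n$. The same is true up to a constant factor if $\mu\ge n^2\log(2mU)$.

**Our Technique** Optimizing a linear function over a demand set takes $O(n^2)$ queries. Our main tool, Lemma 3.1, shows that an $\varepsilon$-fraction of this effort certifies an $\varepsilon$-fraction of the possible improvement, up to logarithms. It lets a cutting plane method find the bidders worth asking without optimizing for all of them.

The surrounding method builds on known ideas. Cutting at a sampled centroid is due to Bertsimas and Vempala [3], and annealing with exponential densities was analyzed by Kalai and Vempala [10]. Paes Leme, Podimata, and Schneider [15] replace cuts by density updates. Dong et al. [5] minimize a sum by refining one summand at a time; their bound would give about $mn$ linear optimizations here. Our allocation of effort among bidders resembles priority sampling [6].

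Theorem 1.2 combines excess scaling [1] with a quadratic potential argument adapted from the Fisher market algorithm of Devanur et al. [4]. The sets it raises are excess-demand sets in the sense of [13], and we include a short proof that raising them is safe.

## 2 Property of Demand Sets

Fix an integral price vector $p$. Put $N_0=N\cup\{0\}$ and extend each bundle by $x(0)=-x(N)$. The *slack* of $Z\subseteq N_0$ at $x\in D_j(p)$ is
$$\sigma_j(x;Z)=x(Z)-\min\{y(Z)\mid y\in D_j(p)\}.$$
A set with zero slack is *tight*. We use the following known facts; see [14, Theorem 1.6 and Proposition A.13] and [9].

**Proposition 2.1.** *The function $L$ is submodular on $\mathbb Z^n$. Each $D_j(p)$ is the set of integer points of an integral g-polymatroid, and for $X\subseteq N$,*
$$V_j(p+\chi_X)=V_j(p)-\min_{y\in D_j(p)}y(X),\qquad V_j(p-\chi_X)=V_j(p)+\max_{y\in D_j(p)}y(X). \tag{1}$$
*The function $\sigma_j(x;\cdot)$ is submodular, and*
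$$c_j(x;i,k)=\min\{\sigma_j(x;Z)\mid i\in Z,\ k\notin Z\}. \tag{2}$$

In particular, tight sets are closed under union and intersection. A *push* from $i$ to $k$ replaces $x$ by $x-\alpha\chi_i+\alpha\chi_k$ for an integer $\alpha$ with $0\le\alpha\le c_j(x;i,k)$. It is *full* if $\alpha=c_j(x;i,k)$.

**Lemma 2.2.** *A tight set $T$ stays tight under pushes to elements outside $T$. Let $i\in X\subseteq N$, and suppose that a sequence of pushes from $i$ includes a full push to every $k\in N_0\setminus X$. Then, at its end, $i$ belongs to a tight subset of $X$.*

A *profile* of a group $g\subseteq M$ is a family $x=(x_j)_{j\in g}$ with $x_j\in D_j(p)$. Write $\bar x=\sum_{j\in g}x_j$ and $\sigma(x;Z)=\sum_{j\in g}\sigma_j(x_j;Z)$. For disjoint nonempty sets $A,C\subseteq N_0$, define
$$\kappa(x;A,C)=\sum_{j\in g}\min\{\sigma_j(x_j;Z)\mid A\subseteq Z\subseteq N_0\setminus C\}.$$
This value is nondecreasing in $A$ and $C$, and it equals $\sigma(x;A)$ if $C=N_0\setminus A$. The *table* of $x$ lists all values $\kappa(x;\{i\},\{k\})=\sum_{j\in g}c_j(x_j;i,k)$. It costs $O(|g|n^2)$ queries.

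**Lemma 2.3.** (i) *If $A$ and $C$ are partitioned into sets $A_a$ and $C_b$, then $\kappa(x;A,C)\le\sum_{a,b}\kappa(x;A_a,C_b)$.*

(ii) *Pushes from $A$ to $C$ of total amount $\alpha$ decrease $\kappa(x;A,C)$ by exactly $\alpha$, and increase each table entry by at most $\alpha$.*

Given $z\in[0,1]^n$, put $z(0)=0$ and order $N_0$ as $i_1,\dots,i_{n+1}$, with $z$ nonincreasing and $i_{n+1}=0$. Let $N_l=\{i_1,\dots,i_l\}$ and $\lambda_l=z(i_l)-z(i_{l+1})$. The *gap* $\gamma(x,z)$ is $z^\top\bar x$ minus the minimum of this value over all profiles of $g$.

**Lemma 2.4.** *From any profile, $O(|g|n^2)$ queries produce a profile for which all sets $N_l$ are tight. That profile has gap zero, and every profile $x$ satisfies*
$$\gamma(x,z)=\sum_{l=1}^n\lambda_l\,\sigma(x;N_l). \tag{3}$$

These three lemmas are proved in Section A.1.

## 3 Update of Price Vector with Few Queries

This section proves Theorem 1.1. Put
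$$h=\lceil\log_2(n+1)\rceil,\qquad P=48h^2,\qquad K=260P,\qquad \Gamma=3mnU .$$
The following lemma is proved in Section A.2.

**Lemma 3.1.** *Let a profile $x$ of $g$, its table, a vector $z\in[0,1]^n$, and $\varepsilon\in(0,1]$ be given. There is a procedure* Probe *that makes at most $\varepsilon|g|h^2n^2$ exchange queries and returns a number $v\le\gamma(x,z)$ such that*
$$\Pr[\,v\ge\varepsilon\gamma(x,z)/P\,]\ge 1/3 .$$
*Besides constant work per query, it takes time polynomial in $n$.*

We treat $L(p+\chi_X)$. By (1), the other problem is obtained by replacing $D_j(p)$ and $u$ by their negatives, which affects none of the arguments.

Let $\rho(X)=L(p+\chi_X)-L(p)+|X|/(n+1)$, and let $X^*$ be the minimal minimizer of $L(p+\chi_X)$. Since $L$ is integer-valued,
$$\rho(X)\ge\rho(X^*)+1/(n+1)\qquad(X\ne X^*). \tag{4}$$
Put $b=u+\mathbf 1/(n+1)$. By (1) and Lemma 2.4, the Lovász extension of $\rho$ on $[0,1]^n$ is
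$$\Phi(q)=\int_0^1\rho(\{i\mid q(i)>\theta\})\,d\theta=b^\top q-\sum_{j\in M}\min_{y\in D_j(p)}q^\top y .$$
Its minimum is $\Phi^*=\rho(X^*)\le0$.

Partition $M$ into at most $n$ groups, each of size at most $\lceil m/n\rceil$. For every group $g$ we store a set $Y_g$ of profiles together with their tables. These define a convex function $\Psi\le\Phi$ by
$$\psi_g(q)=-\min_{x\in Y_g}q^\top\bar x,\qquad \Psi(q)=b^\top q+\sum_g\psi_g(q).$$
Both $\Phi$ and $\Psi$ vanish at $\mathbf 0$ and are $\Gamma$-Lipschitz in the $L_\infty$ norm. The minimum $\Psi^*$ of $\Psi$ on $[0,1]^n$ is found by linear programming.

For $\eta>0$, let $\pi$ be the distribution on $[0,1]^n$ with density proportional to $\exp(-\eta\Psi)$. Sampling from $\pi$ needs no queries, and Section A.3 shows how to do it approximately in polynomial time.

**Algorithm Update**

**Step 0:** Set $\eta:=1/\Gamma$. Store the given profile of each group with its table.

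**Step 1:** Let $t$ be the number of stored profiles and $s:=800(n+t)$. Draw independent points $q_1,\dots,q_s$, each within total variation distance $1/(8s)$ of $\pi$, and let $z$ be their mean. For each $g$, choose $x^g\in Y_g$ minimizing $z^\top\bar x^g$, and set
$$d_g(q):=\psi_g(q)+q^\top\bar x^g\ \ (\ge0),\qquad \tau_g:=\frac1\eta+\frac{16}{s}\sum_{a=1}^s d_g(q_a),\qquad \tau:=\sum_g\tau_g .$$

**Step 2:** Independently for each $g$, draw $\xi_g$ uniformly from $(0,1]$ and apply Probe to $x^g$ and $z$ with $\varepsilon_g:=\min\{1,\tau_g/(\tau\xi_g)\}$. Let $v_g$ be the result.

**Step 3:** If $v_g\ge\tau_g$ for some $g$, choose one such group. Compute a profile of $g$ with gap zero at $z$, store it with its table, and go to Step 1.

**Step 4:** With probability $1-1/n$, go to Step 1. Otherwise compute $\Phi(z)$ by Lemma 2.4. If $\Phi(z)-\Psi^*>Kn/\eta$, go to Step 1.

**Step 5:** If $\eta>2Kn(n+1)$, output $\{i\mid z(i)>1/2\}$ and stop. Otherwise double $\eta$ and go to Step 1.

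We call the sample in Step 1 *good* if it has the following properties.

- (a) Every closed halfspace containing $z$ has $\pi$-measure at least $1/4$.
- (b) $\frac1s\sum_a\Psi(q_a)\le\Psi^*+8n/\eta$.
- (c) $\pi\{q\mid d_g(q)>\tau_g-1/\eta\}\le1/8$ for every $g$.

An iteration is *productive* if its sample is good and Step 3 stores a profile. We always have $\eta\le4Kn(n+1)$. Hence $\eta$ is doubled at most
$$\Lambda=\log_2(4Kn(n+1)\Gamma)=O(\log(mnU))$$
times. The next three lemmas are proved in Sections A.3 and A.4.

**Lemma 3.2.** *Given any history, the sample is good with probability at least $1/2$.*

**Lemma 3.3.** *If the sample is good and $\Phi(z)-\Psi^*>Kn/\eta$, then the iteration is productive with probability at least $1/4$.*

**Lemma 3.4.** *Every execution has $O(Kn\Lambda)$ productive iterations.*

*Proof of Theorem 1.1.* At termination,
$$\Phi(z)-\Phi^*\le\Phi(z)-\Psi^*<\frac1{2(n+1)}.$$
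By (4), the values $\theta\in[0,1]$ with $\{i\mid z(i)>\theta\}=X^*$ have measure greater than $1/2$. They form an interval, which must contain $1/2$. So the output is always $X^*$.

Fix an iteration with a good sample. If $\Phi(z)-\Psi^*>Kn/\eta$, Lemma 3.3 applies. Otherwise the iteration, unless it is productive, reaches Step 5 with probability $1/n$. Together with Lemma 3.2, this gives
$$4\Pr[\text{productive}]+n\Pr[\text{Step 5 is reached}]\ge1/2$$
for every history. Step 5 is reached at most $\Lambda+1$ times. Summing over iterations and using Lemma 3.4, we find that the expected number of iterations is $O(Kn\Lambda)$.

The numbers $\beta_g=\tau_g/\tau$ sum to one, and there are at most $n$ of them. Therefore
$$\mathbb E\sum_g\varepsilon_g=\sum_g\beta_g\big(1+\ln(1/\beta_g)\big)\le1+\ln n .$$
Step 2 thus makes $O(h^3n^2\lceil m/n\rceil)$ expected queries. Steps 3 and 4 make $O(n^2\lceil m/n\rceil)$ expected queries, and Step 0 makes $O(mn^2)$. The total is $O(h^5n^3\lceil m/n\rceil\Lambda)$, as claimed.

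The remaining work in an iteration is polynomial in $n$, $t$, and $\Lambda$. To keep $t=O(Kn\Lambda)$, restart the algorithm whenever the number of iterations exceeds twice the above bound on its expectation. By Markov's inequality, at most two runs are needed in expectation. □

## 4 Analysis for Total Number of Queries

This section proves Theorem 1.2. We maintain a profile $x$ of all bidders and its *excess* $w=\bar x-u$. The profile is kept when prices rise.

**Algorithm Scale**

**Step 0:** Set $p:=p^\circ$ and take any profile $x$. Let $\theta$ be the least power of two with $\theta\ge mU$.

**Step 1:** If $\theta<2n$, go to Step 4. Set $X:=\{i\in N\mid w(i)>\theta\}$. If $X=\emptyset$, halve $\theta$ and repeat Step 1.

**Step 2:** For each $i\in X$ in turn, including items added during this step, for each $j\in M$, and for each $k\in N_0\setminus X$, do the following.

- Query $c:=c_j(x_j;i,k)$. If $k=0$, set $\alpha:=c$. Otherwise set
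$$\alpha:=\min\big\{c,\ \theta-w(k),\ \max\{0,\lfloor (w(i)-w(k))/2\rfloor\}\big\}.$$
- Push $\alpha$ units from $i$ to $k$ in $x_j$. If $\alpha<c$, add $k$ to $X$.
- If some member of $X$ has nonpositive excess, *abort* the step and go to Step 1.

**Step 3:** If no item has excess greater than $\theta$, go to Step 1. Otherwise set $p:=p+\chi_X$ and go to Step 2.

**Step 4:** If $w\le\mathbf 0$, output $p$ and stop. Run a breadth-first search from the items of positive excess, along the arcs $(i,k)$ with $c_j(x_j;i,k)>0$ for some $j$.

- If it reaches $0$ or an item of negative excess, push one unit along each arc of a shortest path to that element, starting with the last arc.
- Otherwise let $X$ be the set reached and set $p:=p+\chi_X$.

Repeat Step 4.

A *phase* is a period with a fixed value $\theta\ge2n$. No push in Step 2 raises an excess to a value above $\theta$. Consequently, $X$ contains all items with excess greater than $\theta$ during a phase, and $w\le2\theta\mathbf 1$ holds whenever Step 1 is entered. The following lemmas are proved in Sections A.5 and A.6.

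**Lemma 4.1.** *Throughout the algorithm, $x_j\in D_j(p)$ for all $j$, and $p\le p^*$. If the algorithm stops, then $p=p^*$.*

**Lemma 4.2.** *Step 2 is aborted at most $16n^2$ times in each phase.*

*Proof of Theorem 1.2.* There are at most $\log_2(mU)$ phases. At any price increment in a phase, some item has excess greater than $\theta$. That item has had such an excess since the phase began, so its price rose in every increment of the phase so far. By Lemma 4.1, a phase has at most $\mu$ increments. The same argument, with threshold zero, applies to all executions of Step 4 together. This proves the bound on increments.

An execution of Step 2 or Step 4 that leads to an increment by $\chi_X$ makes at most $mn|X|$ queries. These executions make at most $mn\|p^*-p^\circ\|_1$ queries in total.

Any other execution makes at most $mn^2$ queries. By Lemma 4.2, each phase has at most $16n^2+1$ such executions of Step 2. When Step 4 is first entered, the positive excesses sum to at most $4n^2$. Each path reduces this sum by one, so there are $O(n^2)$ such executions of Step 4. The query bound follows, and the other work is of the same order. □

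Theorem 1.3, which shows that the leading term cannot be improved by more than a constant factor when $m\ge2$ and $U\ge2m-1$, is proved in Section A.7.

## A Appendix

### A.1 Proofs of Lemmas 2.2–2.4

*Proof of Lemma 2.2.* A push from $i$ to $k$ can increase the slack of $T$ only if $k\in T$ and $i\notin T$. Slacks remain nonnegative, so in all other cases a tight set stays tight. By (2), a full push from $i$ to $k$ leaves a tight set that contains $i$ and not $k$. This set survives further pushes from $i$. Take the intersection of these sets over all $k\notin X$. □

*Proof of Lemma 2.3.* It suffices to treat one bidder. Submodularity and nonnegativity show that both $Z\cup Z'$ and $Z\cap Z'$ have slack at most the sum of the slacks of $Z$ and $Z'$. If $Z_{ab}$ attains $\kappa(x;A_a,C_b)$, then $\bigcup_a\bigcap_bZ_{ab}$ contains $A$ and avoids $C$. This proves (i).

For (ii), every set that contains $A$ and avoids $C$ loses exactly $\alpha$ in slack, and no set gains more than $\alpha$. □

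*Proof of Lemma 2.4.* For $l=1,\dots,n$ in order, let every bidder make full pushes from $i_l$ to all later elements. By Lemma 2.2, $i_l$ then belongs to a tight subset of $N_l$, which stays tight afterwards. At the end, each $N_l$ is a union of tight sets and is therefore tight. Since $z^\top y=\sum_l\lambda_l\,y(N_l)$ with $\lambda_l\ge0$, the final profile has gap zero and (3) follows. □

### A.2 Proof of Lemma 3.1 for Procedure Probe

We first describe a test for a *rectangle* $R=A\times C$, where $A$ and $C$ are disjoint. Start from $x$ and repeat the following trial $\lfloor\varepsilon|R|\rfloor$ times: choose $(i,k)\in R$ uniformly, and let every member of $g$ make a full push from $i$ to $k$. Let $v_R$ be the larger of the total amount pushed and the largest entry in $R$ of the table of $x$. Then undo the pushes.

Write $\kappa_R=\kappa(x;A,C)$. Monotonicity of $\kappa$ and Lemma 2.3(ii) give $v_R\le\kappa_R$.

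**Claim:** $\Pr[v_R\ge\varepsilon\kappa_R/12]\ge1/2$.

[Proof of Claim] Put $\beta=\varepsilon\kappa_R/12$. We may assume that all table entries in $R$ are less than $\beta$, since otherwise the claim is immediate. Imagine that the trials continue indefinitely. Let $G_a$ be the amount pushed in the first $a$ trials, and let $\nu$ be the first index with $G_\nu\ge\beta$.

Suppose that $a<\nu$. By Lemma 2.3, the current table entries in $R$ sum to at least $\kappa_R-G_a\ge\kappa_R/2$, and each is at most $\beta+G_a<2\beta$. Thus the next trial pushes at least $\kappa_R/(2|R|)$ in conditional expectation, and $G_{a+1}\le3\beta$. It follows that, for every $a$,
$$\frac{\kappa_R}{2|R|}\,\mathbb E\min\{\nu,a\}\le\mathbb E\,G_{\min\{\nu,a\}}\le3\beta .$$
Hence $\mathbb E\nu\le\varepsilon|R|/2$. Since $\nu$ is an integer, Markov's inequality gives $\nu\le\lfloor\varepsilon|R|\rfloor$ with probability at least $1/2$. [End of Claim]

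Now identify $i_l$ with the position $l\in\{1,\dots,2^h\}$. For $1\le l\le n$, each of $\{1,\dots,l\}$ and $\{l+1,\dots,2^h\}$ is a disjoint union of at most $h$ dyadic intervals, with lengths among $1,2,\dots,2^{h-1}$. Discard all positions beyond $n+1$. Taking products of the remaining nonempty pieces partitions $N_l\times(N_0\setminus N_l)$ into a family $\mathcal R_l$ of at most $h^2$ rectangles.

Probe tests each rectangle in $\bigcup_l\mathcal R_l$ once and returns
$$v=\sum_{l=1}^n\lambda_l\max_{R\in\mathcal R_l}v_R .$$
A pair of positions belongs to at most $h^2$ of these rectangles. Their total size is therefore at most $h^2n(n+1)/2\le h^2n^2$, which gives the query bound. For $R\in\mathcal R_l$ we have $v_R\le\kappa_R\le\sigma(x;N_l)$, so $v\le\gamma(x,z)$ by (3).

By Lemma 2.3(i), some $R_l\in\mathcal R_l$ satisfies $\kappa_{R_l}\ge\sigma(x;N_l)/h^2$. Let $S$ be the sum of $\lambda_l\sigma(x;N_l)$ over those $l$ for which the event in the Claim holds for $R_l$. Writing $\gamma=\gamma(x,z)$, we have $0\le S\le\gamma$ and $\mathbb ES\ge\gamma/2$. Hence $S\ge\gamma/4$ with probability at least $1/3$. Since $v\ge\varepsilon S/(12h^2)$, the lemma follows. □

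### A.3 Sampling and Proof of Lemma 3.2

Put $W=\eta(\Psi-\Psi^*)$, and let $q^0$ be a minimizer of $\Psi$ on the cube. We first verify the standard estimate (cf. [10])
$$\mathbb E_\pi W\le n. \tag{5}$$
For $a\ge1$, convexity gives $aW(q^0+(q-q^0)/a)\le W(q)$. A change of variables yields $a^n\int e^{-aW}\ge\int e^{-W}$, with both integrals over the cube. Equality holds at $a=1$, and differentiating there gives (5).

**Sampling** We use the following result [7]. Suppose that a convex body is given by a membership test, contains a given ball of radius $r$, and lies in a given ball of radius $r'$. Then a point within total variation distance $\delta$ of the uniform distribution can be generated in time polynomial in the dimension, $\log(r'/r)$, and $1/\delta$.

Let $d=\lceil n^2/\delta^3\rceil$, and apply this result to
$$\{(q,y)\in[0,1]^n\times\mathbb R^d\mid 0\le y(a)\le1-W(q)/d\ \ (1\le a\le d)\}.$$
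This convex body lies in the unit cube. It contains a cube of side $1/(2\eta\Gamma)$ through $(q^0,\mathbf 0)$, because $W\le1/2$ within that distance of $q^0$.

The marginal density of $q$ is proportional to $\max\{0,1-W/d\}^d$. The ratio of this function to $e^{-W}$ lies between $1-W^2/d$ and $1$. By (5), we have $W\le n/\delta$ with $\pi$-probability at least $1-\delta$, and then the ratio is at least $1-\delta$. So the marginal is within distance $2\delta$ of $\pi$, and the generated point is within $3\delta$. Taking $\delta=1/(24s)$ implements Step 1.

*Proof of Lemma 3.2.* Replacing the sample by an exact sample from $\pi$ changes probabilities by at most $1/8$. It suffices to show that, for an exact sample, each of (a), (b), and (c) fails with probability at most $1/8$.

(a) Let $\hat q$ and $\Sigma$ be the mean and covariance of the log-concave distribution $\pi$. Grünbaum's inequality, in the form of [5, Theorem 2.14], says that a halfspace containing $z$ has measure at least $1/e-\|z-\hat q\|_{\Sigma^{-1}}$. We have $\mathbb E\|z-\hat q\|^2_{\Sigma^{-1}}=n/s\le1/800$. Thus this norm exceeds $1/10$ with probability at most $1/8$, and $1/e-1/10>1/4$.

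(b) This follows from (5) and Markov's inequality.

(c) By [11], an empirical distribution function based on $s$ samples differs somewhere from the true one by more than $1/16$ with probability at most $2e^{-s/128}$. Apply this to the $t$ functions $q\mapsto\psi_g(q)+q^\top\bar x$ with $x\in Y_g$, which are fixed before sampling. The total failure probability is at most $2te^{-s/128}\le1/8$.

Each $d_g$ is one of these functions. At most a $1/16$-fraction of its sampled values exceed sixteen times their mean, which is $\tau_g-1/\eta$. Hence (c) holds outside the failure event. □

### A.4 Proofs of Lemmas 3.3 and 3.4

*Proof of Lemma 3.3.* The function $\Psi-\sum_gd_g$ is linear and equals $\Psi(z)$ at $z$. By (b),
$$0\le\frac1s\sum_a\sum_gd_g(q_a)=\frac1s\sum_a\Psi(q_a)-\Psi(z)\le\frac{8n}{\eta}.$$
Hence $\tau\le129n/\eta$ and $\Psi(z)\le\Psi^*+8n/\eta$. With $\gamma_g=\gamma(x^g,z)$, we obtain
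$$\sum_g\gamma_g=\Phi(z)-\Psi(z)>(K-8)n/\eta\ge2P\tau .$$
Call $g$ *large* if $\gamma_g\ge P\tau_g$. The other groups contribute at most $P\tau$ to this sum, so the large groups contribute at least $P\tau$.

If $g$ is large and $\xi_g\le\gamma_g/(P\tau)$, then $\varepsilon_g\gamma_g/P\ge\tau_g$. By Lemma 3.1, a large group therefore satisfies $v_g\ge\tau_g$ with probability at least $\frac13\min\{1,\gamma_g/(P\tau)\}$. These events are independent, and their probabilities sum to at least $1/3$. One of them occurs with probability at least $1-e^{-1/3}>1/4$. □

*Proof of Lemma 3.4.* Consider
$$I=\int_{[0,1]^n}\exp\big(-\eta(\Psi(q)-\Phi^*)\big)\,dq .$$
Initially $I\le e$, because $\Psi\ge-\Gamma$ and $\Phi^*\le0$. On the cube of side $1/(\eta\Gamma)$ at the corner $\chi_{X^*}$, we have $\Psi\le\Phi\le\Phi^*+1/\eta$. Hence at all times
$$\ln I\ge-1-n\ln(\eta\Gamma)\ge-1-n\Lambda .$$

Just before $\eta$ is doubled, $\Phi^*-\Psi^*\le\Phi(z)-\Psi^*\le Kn/\eta$. A doubling therefore increases $\ln I$ by at most $Kn$. Storing a profile never increases $I$.

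Suppose that a productive iteration stores the profile $y$ for group $g$. Then
$$z^\top(\bar x^g-\bar y)=\gamma(x^g,z)\ge v_g\ge\tau_g .$$
By (a) and (c), the inequalities $q^\top(\bar x^g-\bar y)\ge\tau_g$ and $d_g(q)\le\tau_g-1/\eta$ hold together on a set of $\pi$-measure at least $1/8$. On this set, $\Psi(q)$ increases by at least
$$q^\top(\bar x^g-\bar y)-d_g(q)\ge1/\eta .$$
So $I$ is multiplied by at most $1-(1-1/e)/8<e^{-1/13}$. The number of productive iterations is thus at most $13(2+n\Lambda+Kn\Lambda)$. □

### A.5 Proof of Lemma 4.1 for Algorithm Scale

**Claim 1:** The pushes in Step 4 are feasible.

[Proof of Claim 1] This is the usual shortest-path argument. Let $(i,k)$ precede $(i',k')$ on the path, and suppose that both arcs are assigned to bidder $j$. We show that the push on $(i',k')$ leaves positive capacity on $(i,k)$, assuming inductively that both capacities are positive before it.

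Let $T$ be the smallest tight set of bidder $j$ containing $i$ before the path is used. By (2), $T$ consists of $i$ and the heads of this bidder's arcs out of $i$. As the path is shortest, $T$ contains no vertex after $k$ on it. Thus $k'\notin T$, and $T$ is still tight by Lemma 2.2.

A set $Z$ with $i\in Z$ and $k\notin Z$ loses slack in the push only if $i'\in Z$ and $k'\notin Z$. Before the push, such a set satisfies
$$\sigma_j(x_j;Z)\ge\sigma_j(x_j;Z\cap T)+\sigma_j(x_j;Z\cup T)\ge c_j(x_j;i,k)+c_j(x_j;i',k')\ge2 .$$
Its slack therefore remains positive. [End of Claim 1]

**Claim 2:** At each increment by $\chi_X$, the set $X$ is tight for all bidders, and
$$w(Z)+\sigma(x;X\setminus Z)>0\qquad(\emptyset\ne Z\subseteq X). \tag{6}$$

[Proof of Claim 2] Consider an execution of Step 2 that is not aborted. When the pair $(i,j)$ has been processed, bidder $j$ has made a full push from $i$ to every element still outside $X$. By Lemma 2.2, $i$ belongs to a tight subset of $X$. This subset stays tight, since $X$ only grows and all later pushes go to elements outside $X$. Hence the final $X$ is tight. All its members have positive excess, so (6) holds.

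In Step 4 no arc leaves $X$. Thus $X$ is tight by Lemma 2.2, applied to full pushes of amount zero. We also have $w\ge0$ on $X$. If (6) failed, then $X\setminus Z$ would be tight and would contain all items of positive excess. By (2), the search could not have reached $Z$, a contradiction. [End of Claim 2]

Tightness and (1) imply $x_j\in D_j(p+\chi_X)$. To see that $p+\chi_X\le p^*$, suppose that $Z=\{i\in X\mid p(i)=p^*(i)\}$ is nonempty. Submodularity gives
$$L(p+\chi_X)+L(p^*)\ge L(p+\chi_{X\setminus Z})+L(p^*+\chi_Z),$$
so $L(p+\chi_{X\setminus Z})-L(p+\chi_X)\le0$. By (1), this difference equals $w(Z)+\sigma(x;X\setminus Z)$, which contradicts (6).

Finally, $V_j(p^*)\ge V_j(p)-(p^*-p)^\top x_j$ for every $j$. If $w\le\mathbf 0$, then
$$L(p^*)\ge L(p)-(p^*-p)^\top w\ge L(p).$$
So $p$ is an equilibrium price vector with $p^\circ\le p\le p^*$, and hence $p=p^*$. □

### A.6 Proof of Lemma 4.2

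Put $w^+(i)=\max\{0,w(i)\}$ for $i\in N$, put $w^+(0)=0$, and let $H=\sum_{i\in N}w^+(i)^2$. At the start of a phase, $H\le4n\theta^2$.

Regard each push as a sequence of unit pushes. Just before a unit push from $i$ to $k\ne0$, we have $w(i)\ge w(k)+2$. Thus no unit push increases $H$. Price increments do not change $H$.

Consider the period from the choice of $X$ in Step 1 until an abort. It may contain many price increments. During this period $X$ only grows, excesses inside $X$ only fall, and excesses outside $X$ only rise. The value
$$\varphi=\min\{\theta,\ \min_{i\in X}w(i)\}$$
therefore decreases monotonically from $\theta$ to at most zero.

An item $k$ joins $X$ only when $w(k)=\theta$ or $w(k)\ge w(i)-1$, where $i$ is the sender. So each of the at most $n-1$ additions lowers $\varphi$ by at most one. Hence at least $\theta-n\ge\theta/2$ unit pushes lower $\varphi$ from a value $\varphi\ge2$.

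In such a unit push the sender has excess $\varphi$. If the receiver is $k$, then $H$ decreases by at least $2(\varphi-1-w^+(k))$. The integer $\varphi-1-w^+(k)$ is positive. For fixed $k$, it strictly decreases from one such push to the next. If $k$ receives $r_k$ of these pushes, they therefore reduce $H$ by at least $2(1+\dots+r_k)\ge r_k^2$.

There are at most $n$ receivers, including $0$. The period thus reduces $H$ by at least
$$\sum_kr_k^2\ge\frac{(\theta/2)^2}{n}=\frac{\theta^2}{4n}.$$
This can happen at most $16n^2$ times in a phase. □

### A.7 Proof of Theorem 1.3

Partition $N$ into sets $A$ and $C$ with $|A||C|=\lfloor n^2/4\rfloor$. Each item in $A$ has $2m-1$ units, each item in $C$ has two units, and $p^\circ=\mathbf 1$. In the *base market*,
$$f_j(x)=(\mu+1)\sum_{a\in A}\min\{x(a),2\}\quad(j\ge2),\qquad f_1(x)=f_2(x)+x(C).$$
Its only equilibrium price vector above $p^\circ$ equals $\mu+1$ on $A$ and $1$ on $C$. Thus $\|p^*-p^\circ\|_\infty=\mu$.

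For $j\ge2$, $a\in A$, $c\in C$, and $t\in\{1,\dots,\mu\}$, define the *variant* $(j,a,c,t)$ by replacing the term of $a$ in $f_j$ with
$$(t-1)\min\{x(a),2\}+(\mu+2-t)\min\{x(a)+x(c),2\}.$$
All these valuations are nondecreasing and laminar concave, and hence M$^\natural$-concave [12]. At positive prices, bidder $j$ of the variant demands at most two units of $a$ and $c$ together. Within this limit, a unit of $a$ is worth $\mu+1$ and a unit of $c$ is worth $\mu+2-t$.

**Claim 1:** The variant has an integral equilibrium price vector above $p^\circ$, and every such vector $p$ satisfies $p(a)\le t$.

[Proof of Claim 1] Take the base equilibrium and change the price of $a$ to $t$. The market clears when bidder $j$ takes one unit each of $a$ and $c$, the others take two units of $a$ each, and bidder 1 takes the remaining unit of $c$. The other items are allocated as in the base market.

Conversely, in any equilibrium above $p^\circ$, each bidder takes at most two units of $a$. So bidder $j$ takes at least one unit of $a$ and at most one of $c$. Bidder 1 must then take a unit of $c$, which forces $p(c)=1$. Bidder $j$ does not gain by replacing a unit of $a$ with a unit of $c$, so $p(a)\le t$. [End of Claim 1]

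Consider a price vector between $p^\circ$ and the base equilibrium. If $p(a)<t$, the variant and the base market have the same demand sets. If $p(a)=t$, the only difference is that bidder $j$ also accepts $(x(a),x(c))=(1,1)$ and $(0,2)$ in place of $(2,0)$. In both cases, let the bidders of the variant name the same bundles as those of the base market.

Say that a query *detects* the variant if it is asked at such a price vector with $p(a)=t$ and has different answers in the two markets.

**Claim 2:** Each query detects at most one variant.

[Proof of Claim 2] The query determines $j$. Suppose that its bundle $x$ is demanded in the variant and not in the base market. Then $c$ is the only item of $C$ with $x(c)>0$, and $a$ is the only item of $A$ with $p(a)\le\mu$ and $x(a)<2$. In the remaining case, a detecting query is an exchange query from $a$ to $c$. Either way, $a$, $c$, and $t=p(a)$ are determined. [End of Claim 2]

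Run the auction on the base market and on a fixed variant with the same random choices. Suppose that the base run succeeds without detecting the variant. Then the two runs agree until both post a price $p(a)>t$. Prices cannot fall, so the run on the variant fails by Claim 1. This event therefore has probability at most $1/3$.

The base run succeeds with probability at least $2/3$, so it detects each variant with probability at least $1/3$. There are $\mu(m-1)\lfloor n^2/4\rfloor$ variants, and Claim 2 gives the first assertion.

For a single update, take $\mu=1$ and $p=p^\circ$. In the base market, (1) gives
$$L(p+\chi_X)-L(p)=2|X\cap C|-|X\cap A|,$$
whose only minimizer is $A$. The variant $(j,a,c,1)$ adds $2$ to this value when $a\in X$ and $c\notin X$. There $A\setminus\{a\}$ is strictly better than $A$, so the two markets have no correct answer in common. Again the base run must detect each variant with probability at least $1/3$, and Claim 2 gives the second assertion. □
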